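# Fictitious Play Is Enough: Tight Limits on Learning to Cooperate with Partners of Unknown Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Loftin and Oliehoek (2022) proved that no algorithm learns to cooperate with every open-ended partner in a repeated game. Their partners are built to frustrate the learner. We show that the impossibility persists for fictitious play on the shared payoff, with an unknown but deterministic, non-increasing Robbins–Monro step-size schedule. When the partner either runs this algorithm or repeats one action, we give the exact minimax adaptive regret of every finite common-payoff game. It is positive whenever the game has a suboptimal strict equilibrium. When the partner may be confined to any unknown subset of his actions, the worst case over games with $N$ learner actions and payoffs in $[0,1]$ is $1-\Theta(1/\sqrt N)$. The earlier lower bound was below $1/2$. The hard schedules depend on the learner and cannot in general be computable. We also locate the boundary of the impossibility: a known non-increasing floor on the step sizes removes it exactly when the floor has a divergent sum.

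## 1. Introduction

An agent that works with others must cope with partners who are themselves learning. Loftin and Oliehoek (2022) studied this problem for two players, Alice and Bob, in a repeated matrix game. They call Bob *open-ended* if no finite past changes the long-run value of committing to an action. For every strategy of Alice, they construct an open-ended Bob against whom her regret is nearly $\frac12(1-2/N)^2$.

That Bob makes no attempt to earn a high payoff. In one case he computes, from each history, how long Alice will keep her current action, and he withholds cooperation until then. The authors therefore proposed assuming that Bob adapts rationally to the shared goal. Their example of a reasonable adaptive partner is fictitious play.

We show that fictitious play with unknown step sizes is already enough. Our Bob keeps a running average of Alice's actions and always best-responds to it under the common payoff. His step sizes are fixed before play begins. The key idea is that, for a suitable schedule, *every* strategy that Alice might use against a constant partner looks to Bob like a single random draw of a stationary strategy. Alice must in effect decide once whether to teach Bob or to follow him.

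Section 4 states three results.

- **Theorem 4.4** gives the exact minimax regret of every common-payoff game when Bob is either constant or a fictitious player.
- **Theorem 4.5** shows that the worst case over games is $1-\Theta(1/\sqrt N)$ when Alice does not know which actions Bob can use.
- **Theorem 4.6** characterizes how much Alice must explore when the step sizes have a known floor.

The last result applies to classical fictitious play with an unknown prior weight. Alice can learn to cooperate with such partners while losing $O(T/\log T)$ in $T$ stages against constant partners. If the game has a suboptimal strict equilibrium, she cannot do so while losing only $O(T/\log^{1+\epsilon}T)$.

Section 5 gives the proofs, extends the lower bound to $\epsilon$-greedy Q-learners, and treats computable schedules. Section 6 returns to rational adaptation.

## 2. Preliminaries

Alice and Bob have finite action sets $A$ and $B$, with $N=|A|$. At stage $t$ they simultaneously choose $a_t$ and $b_t$, observe both actions, and both receive $G(a_t,b_t)\in[0,1]$. Alice knows $G$. We identify actions with vertices of the simplex, extend $G$ bilinearly, and write $\|\cdot\|$ for the $\ell_1$ norm. Let
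$$M=\max_{a,b}G(a,b),\qquad m_b=\max_aG(a,b),\qquad A_b=\{a:G(a,b)=m_b\}.$$

Strategies $\pi$ and $\phi$ map finite histories to mixed actions, and induce a law $\Pr_{\pi,\phi}$ on infinite plays. By Kuhn's theorem we may describe Alice's strategies using private coins. An action, pure or mixed, also denotes the strategy that always plays it.

We use the criteria of Loftin and Oliehoek, with the fixed actions as experts. The value of $\pi$ and its *adaptive regret* are
$$V(\pi,\phi)=\liminf_{T\to\infty}\mathrm E_{\pi,\phi}\Big[\frac1T\sum_{t\le T}G(a_t,b_t)\Big],\qquad \mathcal R(\pi,\phi)=\max_{a\in A}V(a,\phi)-V(\pi,\phi).$$
Bob is *open-ended* if, for each $a$, the value of playing $a$ forever is the same after every history. For a class $\Psi$ of partners, the minimax regret is $\mathcal R^*(\Psi)=\inf_\pi\sup_{\phi\in\Psi}\mathcal R(\pi,\phi)$.

## 3. Related Work

The closest work is Loftin and Oliehoek (2022). We take from it the model, and the device of hiding a cooperative partner behind a stationary one. Positive results in such models limit how long the past can matter (de Farias and Megiddo, 2003; Poland and Hutter, 2005; Ryabko and Hutter, 2008). Lower bounds for policy regret use opponents designed for the purpose (Arora et al., 2012; Liu et al., 2026). So does the proof that policy regret and external regret are incompatible (Arora et al., 2018). Loftin et al. (2024) study cooperation with populations of no-regret agents over a finite horizon.

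A second line of work considers teaching a partner who learns (Fudenberg and Levine, 1998; Schipper, 2015). Brown et al. (2023) show that learning a Stackelberg strategy against a mean-based learner with unknown payoffs can take exponential time. In our setting the payoffs are known and shared, and the loss persists forever. Fictitious play with general step sizes is standard (Leslie and Collins, 2006).

Our averaging lemma is a variant of the subsequence theorems of Révész (1965) and Komlós (1967), arranged so that the weights are monotone. Its conclusion is the usual noise condition of stochastic approximation (Kushner and Clark, 1978). Exploring with vanishing probability to obtain optimality in mean is also familiar (Leike et al., 2016). Section 5.6 uses the "fireworks" technique as presented by Rumyantsev and Shen (2013).

## 4. Fictitious-Play Partners

**Definition 4.1.** A *schedule* is a deterministic sequence $1>\alpha_1\ge\alpha_2\ge\dots>0$ with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. A *fictitious-play partner* $\phi[K,x_0,\alpha]$ is given by a nonempty *repertoire* $K\subseteq B$, a full-support prior $x_0\in\Delta(A)$ with a unique best response in $K$, and a schedule $\alpha$. He plays
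$$b_t\in\arg\max_{b\in K}G(x_{t-1},b),\qquad x_t=(1-\alpha_t)x_{t-1}+\alpha_ta_t,$$
breaking ties by any fixed rule. We write $\mu_a=\max_{b\in K}G(a,b)$ and $\mu^*=\max_a\mu_a$.

The partner is *constant* if $|K|=1$ and *unrestricted* if $K=B$. He is *classical* if $\alpha_t=1/(t+n)$ for some prior weight $n\ge1$. Let $\Phi(G)$ contain all fictitious-play partners, and let $\Phi_0(G)$ contain the constant and unrestricted ones. The following facts are proved in Appendix A.

**Proposition 4.2.** *Let $\phi\in\Phi(G)$.*

*(a) For every $a$ and $t$, $G(a,b_t)\ge\mu_a-2(1-x_{t-1}(a))$.*

*(b) If Alice samples independently from $y$ from some stage on, then $x_t\to y$ almost surely. Hence $\phi$ is open-ended with values $\mu_a$, and $V(y,\phi)=\max_{b\in K}G(y,b)$.*

*(c) If $\hat a$ is any random action with $\mu_{\hat a}=\mu^*$ and $\limsup_t\Pr\{a_t\ne\hat a\}\le\eta$, then Alice's regret is at most $3\eta$.*

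### 4.1. Traps

**Example 1.** Consider the game

| | $b^1$ | $b^2$ |
|---|---|---|
| $a^1$ | $1$ | $0$ |
| $a^2$ | $0$ | $1/2$ |

Suppose Bob keeps playing $b^2$. If he is constant, Alice should play $a^2$. If he is unrestricted, she can teach him $b^1$ by playing $a^1$ slightly more than a third of the time. Teaching gains $1/2$ against the second partner, and costs about $1/6$ per stage against the first.

Alice could toss one coin and teach indefinitely with probability $3/4$. Her regret is then about $1/8$ in both cases. It seems that she should do better by teaching in rare and increasingly long bursts. The next theorem shows that she cannot.

**Definition 4.3.** An action $b'$ is a *rival* of $b$ if $G(a,b')>G(a,b)$ for some $a$. The *teaching set* of $b$ in $K$ is the closed set
$$D(b,K)=\{y\in\Delta(A):G(y,b')\ge G(y,b)\text{ for some rival }b'\in K\}.$$
Let $B^\circ$ consist of the actions $b$ with $m_b<M$ that are the unique best response in $B$ to some mixed action. The *gain* and *cost* of teaching at $b\in B^\circ$ are
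$$g_b=M-m_b,\qquad c_b=m_b-\max_{y\in D(b,B)}G(y,b).$$
The set $D(b,B)$ is nonempty because $m_b<M$. We call $b\in B^\circ$ a *trap* if $c_b>0$.

If $(a,b)$ is a strict Nash equilibrium with $G(a,b)<M$, then $b$ is a trap. Indeed, $a$ is the only maximizer of $G(\cdot,b)$, and it lies outside $D(b,B)$.

**Theorem 4.4.** *For every game $G$,*
$$\mathcal R^*(\Phi_0(G))=\rho(G):=\max_{b\in B^\circ}\frac{g_bc_b}{g_b+c_b},$$
*where an empty maximum is $0$. Moreover, suppose $\rho(G)>0$ and fix any countable set of strategies for Alice. Then the lower bound holds for all of them using only one constant partner and the partners $\phi[B,x_0,\alpha/n]$, $n\ge1$, for a single prior $x_0$ and a single schedule with $t\alpha_t\to0$.*

In particular, the rescalings of one schedule suffice against all computable algorithms.

### 4.2. Unknown Repertoires

A teammate may be able to perform only some of the actions in the game. Uncertainty about which ones pushes the regret close to its largest possible value.

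**Theorem 4.5.** *For $N\ge2$, with the supremum taken over all games with $N$ rows,*
$$\Big(1-\frac1{\sqrt N}\Big)^2\le\sup_G\mathcal R^*(\Phi(G))\le1-\frac1{16\sqrt N}.$$
*The lower bound holds in an $N\times(N+1)$ game, with repertoires of size two.*

For every $N\ge3$, the left side exceeds the bound $\frac12(1-2/N)^2$ that Loftin and Oliehoek obtained with arbitrary open-ended partners in an $N\times N$ game.

### 4.3. Known Floors

A *floor* is a positive, non-increasing, square-summable sequence $\lambda$. Let $\Phi_\lambda(G)$ contain the fictitious-play partners with $\inf_t\alpha_t/\lambda_t>0$. This includes the constant partners, whose schedules are irrelevant.

Let $r_t\in(0,1]$ be non-increasing with limit $0$. We say that $\pi$ has *budget* $r$ if, against every constant partner $b$, its cumulative regret satisfies
$$\mathrm E_{\pi,b}\sum_{t\le T}\big(m_b-G(a_t,b)\big)=O\Big(\sum_{t\le T}r_t\Big).$$

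**Theorem 4.6.** *Let $\lambda$ be a schedule.*

*(a) If $\sum_t\lambda_tr_t=\infty$, then in every game some strategy with budget $r$ has no adaptive regret against any partner in $\Phi_\lambda(G)$.*

*(b) If $\sum_t\lambda_tr_t<\infty$ and $b$ is a trap, then every strategy with budget $r$ has worst-case regret at least $g_b$ over the unrestricted partners in $\Phi_\lambda(G)$. For $\lambda_t=1/(t+1)$, classical partners suffice.*

Taking $\lambda_t=1/(t+1)$, with $r_t=1/\log(t+2)$ or $r_t=1/\log^{1+\epsilon}(t+2)$, gives the claims about classical fictitious play in Section 1.

**Corollary 4.7.** *For every game and every floor $\lambda$, the minimax regret over $\Phi_0(G)\cap\Phi_\lambda(G)$ is $0$ if $\sum\lambda_t=\infty$, and $\rho(G)$ otherwise.*

Thus knowing that $\alpha_t=\Omega(1/(t\log t))$ removes all regret. Knowing that $\alpha_t=\Omega(1/(t\log^{1.01}t))$ removes none.

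## 5. Impossibility Results

All our lower bounds show that Bob is likely never to change his action. Let $\phi\in\Phi(G)$ have first action $b$. Let $S_\phi$ be the event that $\phi$, when fed Alice's actions, prescribes $b$ at every stage.

Consider a finite history along which Bob plays $b$ and $\phi$ prescribes $b$. It has the same probability under $\Pr_{\pi,\phi}$ and $\Pr_{\pi,b}$. Hence $S_\phi$ also has the same probability under both laws. Against $\phi$, payoffs are at most $m_b$ on $S_\phi$ and at most $\mu^*$ elsewhere. Therefore
$$\mathcal R(\pi,\phi)\ge(\mu^*-m_b)\Pr\nolimits_{\pi,b}(S_\phi).\tag{1}$$

To verify $S_\phi$, it suffices to show that $b$ strictly beats its rivals in $K$ at every $x_t$. Any other $b'\in K\setminus\{b\}$ is nowhere better than $b$. It is somewhere worse, because it is worse at $x_0$. Since $x_t$ has full support, $b'$ is never chosen.

We first treat algorithms that explore little, and then arbitrary algorithms.

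### 5.1. Algorithms with a Budget

**Lemma 5.1.** *Let $b$ be a trap, and let $x_0$ be a full-support prior whose unique best response is $b$. Suppose that a schedule $\lambda$ satisfies $\sum_t\lambda_t\Pr_{\pi,b}\{a_t\notin A_b\}<\infty$. Then, for any schedules $\alpha^n\le\lambda$ with $\alpha^n_1\to0$,*
$$\liminf_{n\to\infty}\mathcal R(\pi,\phi[B,x_0,\alpha^n])\ge g_b.$$

*Proof.* Since $c_b>0$, no action of $A_b$ lies in $D(b,B)$. So there is $\kappa\in(0,1]$ such that $b$ beats every rival by at least $\kappa$ at $x_0$ and at each action of $A_b$.

The belief $x_t$ is a convex combination of $x_0,a_1,\dots,a_t$, in which $a_s$ has weight at most $\alpha^n_s$. The stages with $a_s\notin A_b$ therefore carry total weight at most
$$\omega_n=\sum_s\alpha^n_s\mathbf 1\{a_s\notin A_b\}.$$
At every $x_t$, then, $b$ beats every rival by at least $\kappa-2\omega_n$. Dominated convergence gives $\mathrm E_{\pi,b}\,\omega_n\to0$, so $\Pr_{\pi,b}\{\omega_n<\kappa/2\}\to1$. Now apply (1). $\square$

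*Proof of Theorem 4.6(b).* Let $q_t=\Pr_{\pi,b}\{a_t\notin A_b\}$. Each action outside $A_b$ loses at least a fixed positive amount, so $\sum_{t\le T}q_t\le C\sum_{t\le T}r_t$ for some $C$ and all $T$. Since $\lambda$ is non-increasing, summation by parts gives $\sum\lambda_tq_t\le C\sum\lambda_tr_t<\infty$. Apply Lemma 5.1 with $\alpha^n=\lambda/n$, or with $\alpha^n_t=1/(t+n)$ in the classical case. $\square$

*Proof of Theorem 4.6(a).* Divide the stages into consecutive blocks, grouped into rounds $j=1,2,\dots$. Each block $I$ of round $j$ is as short as possible subject to $\sum_{t\in I}\lambda_t\ge j$. Put $p_I=r_{\max I}$, and end the round once its values $p_I$ sum to at least $1$.

Every round ends. Indeed, if $I'$ follows $I$ in round $j$, then $\sum_{t\in I'}\lambda_tr_t\le(j+1)p_I$. An endless round would thus force $\sum\lambda_tr_t<\infty$.

Alice makes each block $I$ a *test* independently with probability $p_I$. During a test in round $j$ she plays action number $j\bmod N$. At other stages she plays the *incumbent*. This is a fixed best response to the action with the largest $m_b$ that Bob has played so far, with ties resolved in favor of the earliest. At stage 1 the incumbent is arbitrary.

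Stage $t$ lies in a test with probability at most $r_t$. Against a constant partner, the cumulative regret is therefore at most $1+\sum_{t\le T}r_t$.

Now let Bob's schedule satisfy $\alpha\ge\gamma\lambda$ with $\gamma>0$. Each round independently contains a test with probability at least $1-1/e$. So every action is almost surely tested in infinitely many rounds. At the last stage $t$ of a test of $a$ in round $j$,
$$1-x_{t-1}(a)\le e^{-\gamma(j-1)}.$$
Since $G$ has finitely many entries, Proposition 4.2(a) gives $G(a,b_t)=\mu_a$ once $j$ is large.

Hence Bob almost surely plays some $b$ with $m_b=\mu^*$. From then on the incumbent is a fixed action $\hat a$ with $\mu_{\hat a}=\mu^*$. Thus $\Pr\{a_t\ne\hat a\}\le r_t+o(1)$, and Proposition 4.2(c) completes the proof. $\square$

### 5.2. Arbitrary Algorithms

A general algorithm may explore heavily, and its empirical frequencies need not converge. The following lemma finds a schedule under which they appear to converge. It assumes nothing about the process.

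**Lemma 5.2.** *Let $Z_1,Z_2,\dots$ be random vectors in a finite-dimensional simplex $\Delta$, and let $\bar Z_T=\frac1T\sum_{t\le T}Z_t$. Let $P_1,P_2,\dots$ be probability measures on the underlying space. There exist a random vector $Y\in\Delta$, deterministic times $T_1<T_2<\cdots$, and a schedule $\alpha$ with $t\alpha_t\to0$ such that, for every $i$:*

*(a) $\bar Z_{T_j}\to Y$ weakly in $L^2(P_i)$;*

*(b) the series $\sum_t\alpha_t(Z_t-Y)$ converges $P_i$-almost surely.*

We also need a standard estimate. Both lemmas are proved in Appendix B.

**Lemma 5.3.** *If $\beta_t\in[0,1]$ and $d_t=(1-\beta_t)d_{t-1}+u_t$, then*
$$\Big\|d_t-d_0\prod_{s\le t}(1-\beta_s)\Big\|\le2\sup_T\Big\|\sum_{s\le T}u_s\Big\|.$$

Together they show that a slow enough partner can be taught only if $Y$ lies in the teaching set.

**Lemma 5.4.** *Let $x_0$ have full support and unique best response $b$ in $K$. Suppose that $\alpha$ is a schedule and $Y\in\Delta(A)$ is a random vector such that $\sum_t\alpha_t(a_t-Y)$ converges $\Pr_{\pi,b}$-almost surely. Then the partners $\phi_n=\phi[K,x_0,\alpha/n]$ satisfy*
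$$\liminf_{n\to\infty}\mathcal R(\pi,\phi_n)\ge(\mu^*-m_b)\Pr\nolimits_{\pi,b}\{Y\notin D(b,K)\}.$$

*Proof.* Fix a play on which the series converges and $Y\notin D(b,K)$. Let $U<\infty$ bound the norms of its partial sums. The beliefs of $\phi_n$ satisfy
$$x_t-Y=\Big(1-\frac{\alpha_t}n\Big)(x_{t-1}-Y)+\frac{\alpha_t}n(a_t-Y).$$
By Lemma 5.3, every $x_t$ lies within $2U/n$ of the segment from $x_0$ to $Y$.

The action $b$ strictly beats each rival in $K$ at both ends of this segment. It therefore does so throughout a neighborhood of the segment. So the play belongs to $S_{\phi_n}$ for all large $n$. Fatou's lemma and (1) give the claim. $\square$

### 5.3. Proof of Theorem 4.4

**Lower bound.** Regret against a constant partner is nonnegative, so assume $\rho(G)>0$. Let $b$ attain the maximum. By continuity, $b$ is the unique best response to some full-support $x_0$.

Apply Lemma 5.2 to $Z_t=a_t$ and the laws $\Pr_{\pi,b}$, with $\pi$ ranging over the given countable set. Fix one such $\pi$, and let $p=\Pr_{\pi,b}\{Y\in D(b,B)\}$.

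Evaluating the expected average payoff along the times $T_j$ gives $V(\pi,b)\le\mathrm E_{\pi,b}G(Y,b)\le m_b-pc_b$. Together with Lemma 5.4, this yields
$$\mathcal R(\pi,b)\ge pc_b,\qquad\sup_n\mathcal R(\pi,\phi[B,x_0,\alpha/n])\ge(1-p)g_b.$$
For every $p$, the larger of these two bounds is at least $g_bc_b/(g_b+c_b)$.

**Upper bound.** Fix $\delta\in(0,1)$. For each $b\in B^\circ$, take a maximizer of $G(\cdot,b)$ on $D(b,B)$, and a rival $b'$ witnessing its membership. Mix this maximizer with weight $\delta$ on an action where $b'$ strictly beats $b$. The resulting $y_b$ satisfies
$$G(y_b,b')>G(y_b,b)\ge m_b-c_b-\delta.$$

Alice observes $b=b_1$. If $b\in B^\circ$, she decides once, with probability $p_b=g_b/(g_b+c_b)$, to teach. While Bob repeats $b$, she samples independently from $y_b$ if she is teaching, and plays an action of $A_b$ otherwise. If Bob ever changes his action, she switches permanently to a row containing $M$.

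Against a constant $b\in B^\circ$, her regret is at most $p_b(c_b+\delta)\le\rho(G)+\delta$. Against other constant partners it is zero.

Now let Bob be unrestricted. If he ever changes his action, the payoffs converge to $M$. If Alice teaches, he changes almost surely, since otherwise $x_t\to y_b$ by Proposition 4.2(b). In the remaining case she earns $m_b$. Her regret is thus at most $(1-p_b)g_b\le\rho(G)$ when $b\in B^\circ$. When $b\notin B^\circ$ we have $m_b=M$, because $b$ is the unique best response to $x_0$, and the regret is zero. $\square$

*Proof of Corollary 4.7.* If $\sum\lambda_t=\infty$, rescale $\lambda$ to be a schedule and put $r_t=\lambda_1/\sum_{s\le t}\lambda_s$. The Abel–Dini theorem gives $\sum\lambda_tr_t=\infty$, so Theorem 4.6(a) applies.

If $\sum\lambda_t<\infty$, replace $\alpha$ in the lower bound above by $(\alpha+\lambda)/(1+\lambda_1)$. This is a schedule, all its rescalings respect the floor, and the series in Lemma 5.4 still converges. The upper bound is unchanged. $\square$

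### 5.4. Proof of Theorem 4.5

**Lower bound.** Let $A=\{1,\dots,N\}$, $B=\{0,\dots,N\}$ and $s=1/\sqrt N$. Action $0$ is safe, with $G(a,0)=s$. For $\theta\ge1$, let $G(a,\theta)=\mathbf 1\{a=\theta\}$.

Give Bob the uniform prior and the repertoire $K_\theta=\{0,\theta\}$. He starts with action $0$, because $1/N<s$. The teaching set is $D(0,K_\theta)=\{y:y(\theta)\ge s\}$.

Apply Lemma 5.2 to $Z_t=a_t$ under $\Pr_{\pi,0}$. At most $\sqrt N$ coordinates of $Y$ can be $s$ or more. So some $\theta$ has $\Pr_{\pi,0}\{Y(\theta)\ge s\}\le1/\sqrt N$. For this $\theta$, Lemma 5.4 gives worst-case regret at least $(1-s)(1-1/\sqrt N)$.

**Upper bound.** In an arbitrary game, Alice tosses a fair coin.

- On heads, she commits to a uniformly random action.
- On tails, she draws a uniformly random set $J\subseteq A$ of size $k=\lceil\sqrt N\rceil$. She samples uniformly from $J$ until Bob plays some $b$ with $m_b\ge1/4$. She then commits to an action of $A_b$, whose value is at least $1/4$.

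If $\mu^*\le3/4$, her regret is at most $3/4$ and we are done. Otherwise it suffices to show that her value is at least $1/(16\sqrt N)$. Let $\bar\mu$ be the average of the $\mu_a$. If $\bar\mu\ge1/(8\sqrt N)$, heads alone supplies this value.

Suppose then that $\bar\mu<1/(8\sqrt N)$, and let $\mu_{a^*}=\mu^*>3/4$. The set $J$ contains $a^*$ with probability at least $1/\sqrt N$. Conditional on this, the sum $\sum_{a\in J\setminus\{a^*\}}\mu_a$ has mean at most $(k-1)\bar\mu<1/8$. By Markov's inequality, the sum is at most $1/2$ with conditional probability at least $3/4$.

When both events occur, every $b\in K$ with $m_b<1/4$ satisfies
$$\sum_{a\in J}G(a,b)<\frac14+\frac12<\mu^*\le\max_{b'\in K}\sum_{a\in J}G(a,b').$$
No such $b$ is a best response near the uniform distribution on $J$. By Proposition 4.2(b), Alice therefore commits almost surely. Her value is at least
$$\frac12\cdot\frac1{\sqrt N}\cdot\frac34\cdot\frac14>\frac1{16\sqrt N}.\qquad\square$$

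### 5.5. Q-Learning Partners

The lower bound does not require Bob to model Alice at all. Fix $\epsilon\in(0,1)$, and let $\sigma_b$ play $b$ with probability $1-\epsilon$ and a uniform action otherwise.

An *$\epsilon$-greedy Q-learner* has a schedule $\alpha$ and initial values $Q_0\in[0,1]^B$. At stage $t$ he samples $b_t$ from $\sigma_b$, where $b$ maximizes $Q_{t-1}$. He then updates only
$$Q_t(b_t)=(1-\alpha_t)Q_{t-1}(b_t)+\alpha_tG(a_t,b_t).$$
Put $G^\epsilon(a,b)=G(a,\sigma_b)$.

**Proposition 5.5.** *Suppose no row of $G$ has a repeated entry. The stationary partners $\sigma_b$ and the $\epsilon$-greedy Q-learners are open-ended, and the minimax regret over them is at least $\rho(G^\epsilon)$.*

The proof is in Appendix C. The bound is positive for small $\epsilon$ whenever $G$ has a suboptimal strict equilibrium.

### 5.6. Computability

Lemma 5.2 is not constructive, and this cannot be avoided. Call a schedule or a strategy *computable* if an algorithm approximates its step sizes or action probabilities to any requested precision.

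**Proposition 5.6.**

*(a) For every game and every $\delta>0$, some computable strategy has regret at most $\delta$ against every fictitious-play partner with a computable schedule.*

*(b) Let $b$ be a trap. Every computable strategy with no regret against the constant partner $b$ has worst-case regret at least $g_b$ over unrestricted partners with computable schedules.*

The proof is in Appendix D. In a game with a trap, a computable Alice facing computable schedules can therefore make her worst-case regret arbitrarily small, but not zero.

## 6. Rational Adaptation

**Cognitive hierarchies.** One remedy proposed by Loftin and Oliehoek is to bound Bob's level in a hierarchy whose level 0 consists of the stationary strategies. By Proposition 4.2(b), an unrestricted partner is a best response, for the payoff $V$, to every stationary strategy at once. A constant partner playing a trap is a best response to some stationary strategy. With this notion of best response, Theorem 4.4 shows that impossibility already holds at level 1 in every game with a trap.

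**The value of a shared goal.** Suppose Bob runs fictitious play on a private payoff instead. In the game of Section 5.4, let the safe action pay $2/3$ to Bob and $0$ to Alice. At most one coordinate of $Y$ can reach $2/3$, so the same proof gives regret $1-1/N$. Committing to a random action matches this bound in every game. By Theorem 4.5, sharing the payoff improves the worst case only from $1-1/N$ to $1-\Theta(1/\sqrt N)$.

## 7. Conclusion

Learning to cooperate can be impossible even when the partner shares the goal and runs a textbook algorithm. For constant and unrestricted fictitious-play partners, the unavoidable regret is exactly that of a single coin toss between teaching and following. A known floor on the learning rate removes this regret if its sum diverges, and otherwise does not reduce it. We leave open the exact value of $\mathcal R^*(\Phi(G))$ for each game, and the case of partners with smooth responses, whose action probabilities may reveal their learning rate.

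## A. Proof of Proposition 4.2

(a) Write $x=x_{t-1}$. Since $b_t$ is a best response to $x$ in $K$,
$$G(a,b_t)+(1-x(a))\ge G(x,b_t)\ge x(a)\mu_a\ge\mu_a-(1-x(a)).$$

(b) The terms $a_t-y$ are eventually independent, centered and bounded, and $\sum\alpha_t^2<\infty$. So $\sum\alpha_t(a_t-y)$ converges almost surely. Apply Lemma 5.3 to $d_t=x_t-y$, starting at stage $s$. The product in that lemma tends to zero because $\sum\alpha_t=\infty$. Hence
$$\limsup_t\|x_t-y\|\le2\sup_T\Big\|\sum_{s<t\le T}\alpha_t(a_t-y)\Big\|,$$
and the right side vanishes as $s\to\infty$. The expected stage payoff $\mathrm E\,G(y,b_t)$ therefore tends to $\max_{b\in K}G(y,b)$, whatever the initial history.

(c) The numbers $e_t=\mathrm E[1-x_t(\hat a)]$ satisfy $e_t=(1-\alpha_t)e_{t-1}+\alpha_t\Pr\{a_t\ne\hat a\}$. Since $\sum\alpha_t=\infty$, we get $\limsup e_t\le\eta$. By (a),
$$\mathrm E\,G(a_t,b_t)\ge\mu^*-\Pr\{a_t\ne\hat a\}-2e_{t-1},$$
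so Alice's value is at least $\mu^*-3\eta$. $\square$

## B. Proofs of Lemmas 5.2 and 5.3

**Lemma 5.2.** Let $P=\sum_i2^{-i}P_i$, repeating measures if there are only finitely many. The averages $\bar Z_T$ are bounded in the Hilbert space $L^2(P)$, so some subsequence $\bar Z_{T_j}$ converges weakly to a limit $Y$. Each density $dP_i/dP$ is bounded, which gives (a).

Mazur's lemma states that a weak limit lies in the norm-closed convex hull of every tail of the sequence. In particular, we may take $Y\in\Delta$.

Put $L_0=1$. Given $L_{k-1}$, choose a finite convex combination $W_k$ of averages $\bar Z_{T_j}$ with $T_j\ge2^kL_{k-1}$, such that $\mathrm E_P\|W_k-Y\|\le2^{-k}$. Let $L_k$ be the largest $T_j$ with a positive coefficient.

Write $W_k=\sum_tw^k_tZ_t$. The deterministic weights $w^k_t$ are non-increasing in $t$, sum to $1$, and are positive exactly for $t\le L_k$. They satisfy
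$$w^k_t\le\min\{1/t,\ 2^{-k}/L_{k-1}\}.$$
Define
$$\alpha_t=\sum_{k\ge1}\frac{w^k_t}{k+1}.\tag{2}$$
This sequence is positive and non-increasing, with $\alpha_1<1$ and $\sum_t\alpha_t=\sum_k1/(k+1)=\infty$.

Let $L_{k-1}<T\le L_k$. For $j<k$, the weights $w^j$ are supported on stages before $T$. For $j>k$, they put mass at most $2^{-j}$ on the first $T$ stages. It follows that
$$T\alpha_T\le\frac1{k+1}+2^{-k}.$$
So $t\alpha_t\to0$, and $\alpha$ is a schedule. Since $\|Z_t-Y\|\le2$, the same two facts give
$$\Big\|\sum_{t\le T}\alpha_t(Z_t-Y)-\sum_{j<k}\frac{W_j-Y}{j+1}\Big\|\le2\Big(\frac1{k+1}+2^{-k}\Big).$$
Finally, $\sum_j\|W_j-Y\|$ has finite expectation under $P$. It is therefore finite almost surely under every $P_i$, which proves (b). $\square$

**Lemma 5.3.** Fix $t$. Put $v_0=0$ and $v_s=\prod_{s<j\le t}(1-\beta_j)$ for $1\le s\le t$, so that $0=v_0\le\dots\le v_t=1$. With $U_s=\sum_{j\le s}u_j$,
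$$d_t-d_0\prod_{s\le t}(1-\beta_s)=\sum_{s\le t}v_su_s=\sum_{s\le t}(v_s-v_{s-1})(U_t-U_{s-1}).$$
The right side is a convex combination of vectors of norm at most $2\sup_T\|U_T\|$. $\square$

## C. Proof of Proposition 5.5

Stationary partners are clearly open-ended. A Q-learner plays each $b'$ with conditional probability at least $\epsilon/|B|$. The martingale
$$\sum_t\alpha_t\big(\mathbf 1\{b_t=b'\}-\Pr\{b_t=b'\mid\text{past}\}\big)$$
is bounded in $L^2$, so $\sum_t\alpha_t\mathbf 1\{b_t=b'\}=\infty$ almost surely. If Alice commits to $a$ after any history, then $Q_t\to G(a,\cdot)$. Hence he is open-ended with values $\max_bG^\epsilon(a,b)$.

Differences between columns of $G^\epsilon$ are $1-\epsilon$ times those of $G$, so the two games have the same rivals and teaching sets. Assume $\rho(G^\epsilon)>0$ and let $b$ attain it. Below, $g_b$ and $c_b$ refer to $G^\epsilon$.

Apply Lemma 5.2 under $\Pr_{\pi,\sigma_b}$ to the vertices $Z_t=(a_t,b_t)$ of $\Delta(A\times B)$. Call the limit $Z$, and let $Y$ be its marginal on $A$. The vectors $Z_t-a_t\otimes\sigma_b$ are bounded martingale differences, so their averages tend to zero in $L^2$. Thus $Z=Y\otimes\sigma_b$. With $p=\Pr_{\pi,\sigma_b}\{Y\in D(b,B)\}$, we get $\mathcal R(\pi,\sigma_b)\ge pc_b$ as in Section 5.3.

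Let $\phi_n$ be the Q-learner with schedule $\alpha/n$, with $Q_0(b)=1$, and with all other initial values $0$. For $b'\in B$, define
$$v(a,b'')=\mathbf 1\{b''=b'\}\big(G(a,b')-G(Y,b')\big).$$
Then $\langle v,Z\rangle=0$. So $d_t=Q_t(b')-G(Y,b')$ satisfies the recursion of Lemma 5.3 with
$$\beta_t=\frac{\alpha_t}n\mathbf 1\{b_t=b'\},\qquad u_t=\frac{\alpha_t}n\langle v,Z_t-Z\rangle.$$
Let $U=\sup_T\|\sum_{t\le T}\alpha_t(Z_t-Z)\|$, which is almost surely finite. For all $t$ and all $b'\ne b$,
$$Q_t(b)\ge G(Y,b)-2U/n,\qquad Q_t(b')\le G(Y,b')+2U/n.$$

Suppose $Y\notin D(b,B)$. Then $b$ strictly beats its rivals at $Y$. It also strictly dominates every other action, because rows have no repeated entries. For all large $n$, the greedy action is therefore $b$ at every stage.

As in the derivation of (1), this event has the same probability under $\Pr_{\pi,\phi_n}$ and $\Pr_{\pi,\sigma_b}$. Whenever the greedy action is $b$, the conditional expected payoff is at least $g_b$ below the best expert's value. Fatou's lemma gives $\liminf_n\mathcal R(\pi,\phi_n)\ge(1-p)g_b$. The larger of the two regret bounds is at least $\rho(G^\epsilon)$. $\square$

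## D. Proof of Proposition 5.6

(a) Let $\eta\le\delta/6$ be a power of $1/2$, and put $n_j=2^j/\eta$. Enumerate *tasks* $j=1,2,\dots$, each consisting of a program and an action, so that every pair occurs infinitely often.

For task $j$, run its program on all inputs in parallel, and read its outputs as approximations to step sizes. These outputs supply nonnegative lower bounds on the step sizes, with default value $0$. Put $t_0=j$. Let $t_k$ be the first $t>t_{k-1}$ such that the lower bounds found within $t$ computation steps sum to at least $j$ over $(t_{k-1},t]$. If there is no such $t$, set $t_k$ and all later values to $\infty$.

Alice draws $k_j$ uniformly from $\{1,\dots,n_j\}$, independently across tasks. *Test $j$* is the interval $(t_{k_j-1},t_{k_j}]$ of task $j$, which may be empty or infinite. At each stage she plays the action of the lowest-numbered test containing that stage. If there is none, she plays the incumbent of Section 5.1.

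Membership in a test is decidable, and only tasks $j<t$ matter at stage $t$. So this strategy is computable. Any fixed stage lies in some test with probability at most $\sum_j1/n_j=\eta$.

Consider a task $j$ consisting of a program for Bob's schedule and an action $a^*$ with $\mu_{a^*}=\mu^*$. All its times $t_k$ are finite. Its test can meet a lower-numbered test in only two ways: its first stage lies in such a test, or it contains the first stage of one. By independence, these events have probability at most $\eta$ and $j/n_j$ respectively.

If neither occurs, Alice plays $a^*$ throughout test $j$. At its last stage $t$, we then have $1-x_{t-1}(a^*)\le e^{-(j-1)}$. For large $j$, Proposition 4.2(a) forces $m_{b_t}=\mu^*$.

Letting $j\to\infty$ along such tasks, the incumbent settles on an optimal action with probability at least $1-\eta$. Let $\hat a$ be that action when it exists, and $a^*$ otherwise. Then $\limsup_t\Pr\{a_t\ne\hat a\}\le2\eta$. By Proposition 4.2(c), the regret is at most $6\eta\le\delta$.

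(b) The numbers $\bar q_T=\frac1T\sum_{t\le T}\Pr_{\pi,b}\{a_t\notin A_b\}$ are uniformly computable. They tend to zero because $\mathcal R(\pi,b)=0$. Starting from $L_0=1$, we can therefore compute integers $L_k\ge2^kL_{k-1}$ with $\bar q_{L_k}<2^{-k}$.

Define $\alpha$ by (2), with $w^k$ uniform on $\{1,\dots,L_k\}$. The estimates of Appendix B show that $\alpha$ is a schedule. It is computable because the $k$th term of (2) is at most $2^{-k}$. Moreover,
$$\sum_t\alpha_t\Pr\nolimits_{\pi,b}\{a_t\notin A_b\}=\sum_k\frac{\bar q_{L_k}}{k+1}<\infty.$$
Lemma 5.1, applied to the computable schedules $\alpha/n$, completes the proof. $\square$
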